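# Distributed quantile regression under non-random allocation: the price of gerrymandering a vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voting procedures allow $M$ machines, holding $n$ observations each, to fit an $s$-sparse quantile regression in dimension $p$ while sending far fewer than $p$ numbers. Their guarantees assume that every machine holds a random subsample. We ask what happens when the pooled sample is unchanged, but a fraction $\alpha$ of each machine's observations has been exchanged with other machines in a data-dependent way. For a budget of $B$ words per machine, the answer is governed by $\Lambda=\min(p,\alpha^2n)/(MB)$. Up to logarithmic factors, and for every $M\ge2$, the minimax error of a random split remains attainable if and only if $\Lambda$ is bounded. Whenever $\Lambda\le M$, the minimax squared error is multiplied by $1+\Lambda$. The upper bounds use iterated signed voting with randomized, weighted votes, together with sketching. The lower bound holds for all interactive protocols, although the pooled sample is independent, identically distributed and correctly specified. For two machines we determine the rate for all $\Lambda$, and it follows a different law.

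## 1 Introduction

Quantile regression (QR; Koenker and Bassett, 1978) is often fitted to high-dimensional data held at several sites. Gradient-based distributed methods attain the accuracy of the pooled sample, but each machine sends of order $p$ numbers per round (Tan et al., 2022; Yang et al., 2026).

Voting reduces this cost. Each machine reports only the coordinates that look important in its own data, and a master machine tallies the reports. Amiraz et al. (2022) and Fonseca and Nadler (2023) study this idea for normal means and linear regression. Chang et al. (2026) develop it for QR, using signed votes. With total sample size $N=Mn$ and about $B\ge s$ votes per machine, their bound on the squared error is, up to logarithms and a bias term,
$$
s\min\Big\{\frac1N+\frac p{NB},\ \frac1n\Big\}.\tag{1}
$$
Corresponding lower bounds are known for sparse mean estimation (Braverman et al., 2016; Acharya et al., 2022).

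These results assume that every machine holds a random subsample. Yet the site at which a record is stored may depend on its contents, as when patients are referred to hospitals by severity. A sum of full gradients is unaffected by this. A vote can be gerrymandered: regrouping the same observations changes which coordinates stand out locally. We therefore ask: *How many observations can be misplaced before short messages lose accuracy, and how much is lost after that?*

Pan et al. (2022) treat non-randomly stored data in low-dimensional QR by collecting a pilot sample and full gradients. Arbitrary partitions are also standard in distributed classification and frequency estimation (Balcan et al., 2012; Zhao et al., 2006; Huang et al., 2011), where the pooled data need not follow a regular regression model. Byzantine-robust methods (Wang et al., 2026) address corrupted machines, whereas here every observation and every message is genuine. We know of no earlier result on how the minimax error under a communication budget depends on the amount of misallocation.

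This paper makes two contributions. First, we construct a procedure that tolerates the replacement of any fraction $\alpha$ of each machine's observations by observations from other machines. Up to logarithms, its squared error is
$$
s\min\Big\{\frac1N+\frac p{NB},\ \frac1n+\frac{\alpha^2}{MB}\Big\}.\tag{2}
$$

Second, we prove a lower bound for all interactive protocols. It matches (2) whenever (2) is at most of order $Ms/n$, that is, $M$ times the error of a single machine under a random split. In particular, it identifies the tolerable amount of misallocation for every $M\ge2$: when $MB\ll p$, this is about $\sqrt{NB}$ observations per machine. The main difficulty is that local distortions must cancel in the pooled sample. This makes the machines dependent and may allow them to remove the distortions cheaply. We show that two machines can indeed improve on (2). For $M\ge3$, our bounds need not match once the error exceeds $Ms/n$.

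*Notation.* Write $[q]=\{1,\ldots,q\}$ and $L=\log(pN)$. Let $\|v\|_{(d)}$ be the Euclidean norm of the $d$ largest entries of $v$ in absolute value, or of all entries if there are fewer than $d$. Constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the quantile level and the constants in Condition 1. We write $a\preceq b$ if $a\lesssim L^{C'}b$ for an absolute constant $C'$, and $a\approx b$ if $a\preceq b\preceq a$.

## 2 Methodology

### 2.1 Distributed QR under non-random allocation

Let $\{(y_i,x_i)\}_{i\in[N]}$ be independent copies of $(y,x)\in\mathbb R\times\mathbb R^p$, where the first entry of $x$ equals one. For a fixed $\tau\in(0,1)$, assume
$$
y=x^\top\beta^*+\varepsilon,\qquad \Pr(\varepsilon\le0\mid x)=\tau .
$$
The *random split* gives machine $m$ the block $I_m^0=\{(m-1)n+1,\ldots,mn\}$. For $\alpha\in[0,1]$, an *$\alpha$-allocation* is a possibly randomized rule that inspects the sample and returns a partition $I_1,\ldots,I_M$ of $[N]$ with
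$$
|I_m|=n,\qquad |I_m\setminus I_m^0|\le\alpha n .
$$
The rule may depend on the law of $(y,x)$. Machine $m$ receives the observations in $I_m$ in random order, without their indices. The case $\alpha=1$ allows every balanced partition.

In a *protocol*, the machines take turns writing bits on a public board. The board and public random coins determine who writes next, when to stop, and the output $\hat\beta$. Each bit may also depend on the writer's data and private coins. All coins are independent of the sample and the allocation. This model includes any number of rounds through a master machine. A protocol has *budget* $B$ if no machine ever writes more than $B$ words of $\lceil L\rceil$ bits.

### 2.2 Weighted signed voting

Define the local and pooled scores
$$
\hat U^{(m)}(\beta)=\frac1n\sum_{i\in I_m}\{\mathbf 1(y_i\le x_i^\top\beta)-\tau\}x_i,\qquad
\hat U(\beta)=\frac1M\sum_{m=1}^M\hat U^{(m)}(\beta),
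$$
and let $U(\beta)=E\hat U(\beta)$. The pooled score does not depend on the allocation. Given $\beta$ and a threshold $\rho>0$, we approximate it by one of three tallies $V$. All transmitted values are rounded to the nearest multiple of $\rho$.

*Voting.* Machine $m$ discards every coordinate with $|\hat U_j^{(m)}|<\rho$. It votes for each remaining coordinate independently, with probability
$$
\pi_j^{(m)}=\min\Big\{1,\ \frac{8L\,(\hat U_j^{(m)})^2}{M\rho^2}\Big\}.\tag{3}
$$
A vote consists of $j$ and the signed weight $D_j^{(m)}=\hat U_j^{(m)}/\pi_j^{(m)}$. Set $D_j^{(m)}=0$ if there is no vote. The tally is $V_j=M^{-1}\sum_mD_j^{(m)}$. Sampling with quadratic probabilities comes from distributed frequency estimation (Huang et al., 2011).

*Sketching.* For each integer $w\ge1$, CountSketch (Charikar et al., 2004) provides a random matrix $\Omega$ with entries in $\{0,\pm1\}$ and $O(wL)$ rows. For any fixed $z\in\mathbb R^p$, it estimates each $z_j$ by a median of signed entries of $\Omega z$, and the estimate $\tilde z$ satisfies
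$$
\|\tilde z-z\|_\infty\le\|z\|_2/\sqrt w\tag{4}
$$
with probability at least $1-(pN)^{-2}$. Each machine sends $\Omega\hat U^{(m)}$, and $V$ is decoded from the average.

*Screened sketching, for $M=2$.* Each machine applies the soft threshold $t\mapsto\operatorname{sign}(t)(|t|-\rho)_+$ to its score before sketching it.

### 2.3 Iterative estimation procedure

We insert the tally into iterative hard thresholding (Jain et al., 2014; see Yang et al., 2026, for QR). Let $\eta,\kappa,C_2$ be the constants specified in Section B, and put $k=\lceil(s+1)/\kappa^2\rceil$ and
$$
r_t=N(1-\kappa)^t,\qquad \eta_t=\eta\max(r_t,1),\qquad \rho_t=\frac{\kappa\min(r_t,1)}{4\eta\sqrt{2k}} .
$$
Start from $\beta_0=0$. In round $t$, compute a tally $V_t$ at $(\beta_t,\rho_t)$ with fresh coins and set
$$
\beta_{t+1}=\mathcal T_k(\beta_t-\eta_tV_t).
$$
Here $\mathcal T_k$ keeps the $k$ largest entries and rounds them to multiples of $1/N$, so broadcasting an iterate takes $O(s)$ words. Return $\hat\beta=\beta_t$ at the first $t$ with $r_t\le C_2\sqrt s\,\rho_*$, where
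$$
\rho_*^2=\begin{cases}
L^2/n+\alpha^2/(MB)&\text{for voting},\\
L/N+p/(NB)&\text{for sketching},\\
L^2/n+\alpha/\sqrt{nB}&\text{for screened sketching}.
\end{cases}\tag{5}
$$
We use the available tally with the smallest $\rho_*$, and take $w=\lceil CL^3B\rceil$ for the sketches. If a message would exceed $CL^4B$ words, the procedure stops and returns the current iterate.

## 3 Statistical theory

Throughout, $M\ge2$, $B\ge s\ge1$, $p>2s$, and $n\ge C_0sL^2$ for a sufficiently large constant $C_0$.

**Condition 1.** (a) Almost surely, the conditional density of $\varepsilon$ satisfies $f_{\varepsilon|x}(0)\ge f_l>0$, $\sup f_{\varepsilon|x}\le f_u$ and $\sup|f'_{\varepsilon|x}|\le l_0$. (b) The eigenvalues of $E(xx^\top)$ lie in $[\gamma_p,\gamma_1]\subset(0,\infty)$, and $\Pr(|u^\top x|\ge\upsilon_0t)\le2e^{-t}$ for all unit vectors $u$ and all $t\ge0$. (c) At most $s$ slope coefficients are nonzero, and $\|\beta^*\|_2\le N$.

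Parts (a) and (b) are the density and design assumptions of Chang et al. (2026). Let $R(B,\alpha)$ be the infimum of those $r$ for which some protocol with budget $B$ satisfies
$$
\Pr(\|\hat\beta-\beta^*\|_2^2\le r)\ge0.9\tag{6}
$$
for every law obeying Condition 1 and every $\alpha$-allocation.

Our first result limits what an allocation can do to a local score. Let $\mathcal B$ be the set of $k$-sparse vectors with entries in $N^{-1}\mathbb Z\cap[-2N,2N]$.

**Proposition 1.** *Under Condition 1, the following holds with probability at least $1-1/N$. For all $\beta\in\mathcal B$, $\|\hat U(\beta)-U(\beta)\|_{(2k)}\lesssim\sqrt{sL/N}$. Moreover, for all $\beta\in\mathcal B$, all $m$ and all $\alpha$-allocations, $\hat U^{(m)}(\beta)=u+v$ with*
$$
\|u\|_2^2\lesssim\|U(\beta)\|_2^2+\frac{sL}n+\alpha^2L^2,\qquad \|v\|_\infty\lesssim\frac L{\sqrt n}.
$$

Thus, for $\rho$ above the local noise level, an allocation creates at most about $\alpha^2/\rho^2$ spurious entries of size $\rho$ on a machine. Deterministic screening would transmit all of them. The lottery (3) reduces this cost by a factor of about $M$.

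**Theorem 1.** *The procedure of Section 2.3 uses $O(L)$ rounds and at most $CL^5B$ words per machine. Under Condition 1 and any $\alpha$-allocation, with probability at least $1-C/N$,*
$$
\|\hat\beta-\beta^*\|_2^2\lesssim s\min\Big\{\frac LN+\frac p{NB},\ \frac{L^2}n+\frac{\alpha^2}{MB}\Big\}.
$$
*If $M=2$, the same holds with $\alpha/\sqrt{nB}$ in place of $\alpha^2/(MB)$.*

**Remark 1.** At $\alpha=0$, Theorem 1 recovers (1) up to logarithms. It has no bias term and does not assume a sparse inverse Hessian. It also needs only $n\gtrsim sL^2$, whereas the theory of Chang et al. (2026) requires $n\gg s^{12}$. In exchange, it uses more rounds and loses more logarithmic factors.

To state the lower bound, put
$$
\psi(t)=s\min\Big\{\frac1N+\frac p{NB},\ \frac1n+t\Big\}.
$$

**Theorem 2.** *Suppose that $f_l,\gamma_p$ are sufficiently small and $f_u,l_0,\gamma_1,\upsilon_0$ are sufficiently large, in terms of $\tau$ only. Then*
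$$
R(B,\alpha)\gtrsim L^{-5}\,\psi\Big(\min\Big\{\frac{\alpha^2}{MB},\ \frac\alpha{\sqrt{nB}}\Big\}\Big).
$$

**Remark 2.** The allocation in the proof is a mild selection bias. Observations are assigned independently, with probabilities between $(1-\alpha/2)/M$ and $(1+\alpha/2)/M$, and the sample sizes are then equalized. Some machines see *decoys*, which are spurious coefficients as large as the true ones. Each decoy is cancelled by small opposite shifts on a group of other machines. In the pooled law, $E\{f_{\varepsilon|x}(0)xx^\top\}$ is a multiple of the identity, so assuming a sparse inverse Hessian would not help.

**Corollary 1.** *Under the assumptions of Theorem 2, let $B\ge CL^5s$ and $\Lambda=\min(p,\alpha^2n)/(MB)$. Then $R(B,0)\approx\psi(0)$ and*
$$
1+\min\{\Lambda,\sqrt{M\Lambda}\}\ \preceq\ \frac{R(B,\alpha)}{R(B,0)}\ \preceq\ 1+\Lambda .
$$
*In particular, $R(B,\alpha)\approx R(B,0)$ if and only if $\Lambda\preceq1$, and $R(B,\alpha)\approx(1+\Lambda)R(B,0)$ whenever $\Lambda\le M$. If $M=2$, then $R(B,\alpha)\approx\psi(\alpha/\sqrt{nB})$ for all $\Lambda$.*

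**Remark 3.** Suppose $p\ge n$ and $\alpha=1$, and ignore logarithms. Under a random split, the error $s/n$ needs only $s$ words per machine. Under an arbitrary allocation, it needs $s+n/M$. If $B\approx s$ and $\sqrt{n/s}\le M\le n/s$, the minimax squared error is $1/M$. Within this range, enlarging the local samples does not improve the rate.

## 4 Discussion

A random split is worth about $\min(p,n)$ words of total communication. Above this budget the allocation does not affect the minimax rate, up to logarithms. Below it, no protocol retains the random-split rate under every allocation.

One range remains open. For $M\ge3$ and $\Lambda>M$, we do not know which of the two bounds is sharp. The two-machine improvement uses the fact that an odd function maps opposite numbers to opposite numbers. Soft thresholding does not preserve a zero sum of three numbers, so that argument does not extend. We have also not optimized the logarithmic factors or the number of rounds.

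# Supplementary material

## A Proof of Proposition 1

For any $d\ge1$, taking a $1/2$-net on each support gives a set $\mathcal N_d$ of unit vectors with $\log|\mathcal N_d|\lesssim dL$ and $\|z\|_{(d)}\le2\max_{e\in\mathcal N_d}e^\top z$ for all $z$. Also $\log|\mathcal B|\lesssim kL$ and $k\asymp s$.

Let $\hat U_0^{(m)}$ be the local score under the random split. For fixed $\beta$ and $e$, the summands of $e^\top\hat U(\beta)$ are independent with bounded sub-exponential norm. Since $sL\le n$, Bernstein's inequality and a union bound give
$$
\|\hat U-U\|_{(2k)}\lesssim\sqrt{sL/N},\qquad \max_m\|\hat U_0^{(m)}-U\|_{(2k)}\lesssim\sqrt{sL/n}
$$
on all of $\mathcal B$, with probability at least $1-1/(2N)$.

Let $d=\lfloor\alpha n\rfloor$. If $d=0$, then $\hat U^{(m)}=\hat U_0^{(m)}$. Otherwise, there are at most $e^{CdL}$ pairs $(I,e)$ with $I\subset[N]$, $|I|\le2d$ and $e\in\mathcal N_d$. With probability at least $1-1/(2N)$, all of them satisfy $\sum_{i\in I}|e^\top x_i|\lesssim dL$. Since $|I_m\triangle I_m^0|\le2d$ and the multipliers of $x_i$ in the score lie in $[-1,1]$,
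$$
\|\hat U^{(m)}-\hat U_0^{(m)}\|_{(d)}\lesssim dL/n\le\alpha L
$$
for every $\beta$ and every $\alpha$-allocation.

Let $u$ be the sum of $U$, the $2k$ largest entries of $\hat U_0^{(m)}-U$, and the $d$ largest entries of $\hat U^{(m)}-\hat U_0^{(m)}$. Then $\|u\|_2$ obeys the stated bound. The remainder satisfies $\|v\|_\infty\lesssim\sqrt{L/n}+L\sqrt d/n\lesssim L/\sqrt n$. ∎

## B Proof of Theorem 1

*Population step.* Write $\delta=\beta-\beta^*$, so that $U(\beta)=E[\{F_{\varepsilon|x}(x^\top\delta)-F_{\varepsilon|x}(0)\}x]$. Condition 1(a) gives
$$
t\{F_{\varepsilon|x}(t)-F_{\varepsilon|x}(0)\}\ge\tfrac12f_l|t|\min\{|t|,f_l/(2l_0)\}.
$$
Condition 1(b) and the Paley–Zygmund inequality give $\Pr(|x^\top\delta|\ge c\|\delta\|_2)\ge c$. These facts and the Cauchy–Schwarz inequality yield constants $C_1\ge2c_1>0$ with
$$
\delta^\top U(\beta)\ge c_1\|\delta\|_2\min(\|\delta\|_2,1),\qquad \|U(\beta)\|_2\le C_1\min(\|\delta\|_2,1).\tag{S.1}
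$$
Set $\eta=c_1/C_1^2$, and define $\kappa\in(0,1/4)$ by $(1-4\kappa)^2=1-c_1^2/C_1^2$. If $\|\delta\|_2\le r_t$, then $\max(r_t,1)\min(\|\delta\|_2,1)$ lies between $\|\delta\|_2$ and $r_t$. Hence
$$
\|\delta-\eta_tU(\beta)\|_2^2\le(1-2\eta c_1)\|\delta\|_2^2+\eta^2C_1^2r_t^2\le(1-4\kappa)^2r_t^2.\tag{S.2}
$$

*Accuracy and cost of a tally.* Work on the event of Proposition 1. Suppose inductively that $\beta_t\in\mathcal B$ and $\|\beta_t-\beta^*\|_2\le r_t$, and that $r_t>C_2\sqrt s\rho_*$. Write $\rho=\rho_t$, and let $\rho_a^2$ be the first summand of $\rho_*^2$ in (5).

We have $s\rho_a^2\le1/C_0$ and $s\rho_*^2\le2$. Thus $\rho\gtrsim\rho_*$, and $\rho/\rho_a$ exceeds any prescribed constant once $C_0$ and $C_2$ are large. Since $\rho_a^2\ge L/N$, Proposition 1 and (S.1) give, at $\beta_t$,
$$
\|\hat U-U\|_{(2k)}\le\sqrt{2k}\,\rho,\qquad \|\hat U\|_{(d)}^2\lesssim s\rho^2+dL/N\quad(d\ge1).\tag{S.3}
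$$
The second bound follows by splitting $d$ coordinates into blocks of size $2k$.

For voting and screened sketching, $\rho_a=L/\sqrt n$, so $\|v\|_\infty\le\rho/2$ in Proposition 1. Therefore
$$
\mathcal E_m:=\sum_j(\hat U_j^{(m)})^2\,\mathbf 1(|\hat U_j^{(m)}|\ge\rho)\le4\|u\|_2^2\lesssim s\rho^2+\alpha^2L^2.\tag{S.4}
$$

We claim that, except with probability $O\{M(pN)^{-2}\}$, we have $\|V_t-\hat U\|_\infty\le3\rho$ and every message has $O(L^4B)$ words. Since $\|\hat U^{(m)}\|_\infty\lesssim L$ and $\rho\gtrsim N^{-1/2}$, each transmitted value takes $O(1)$ words. Rounding changes each entry of a tally by at most $\rho/2$.

- *Voting.* Screening changes each entry of $\hat U$ by at most $\rho$, and a vote is unbiased for the screened entry. A centered vote is bounded by $M\rho/(8L)$ and has variance at most $M\rho^2/(8L)$. By Bernstein's inequality, the average of $M$ centered votes exceeds $\rho$ in absolute value with probability at most $2e^{-3L}$. Machine $m$ casts at most $8L\mathcal E_m/(M\rho^2)\lesssim L^3B$ votes in expectation, and at most $CL^3B$ with probability $1-(pN)^{-2}$.

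- *Sketching.* By (S.3), $\|\hat U\|_2^2/\rho^2\lesssim s+pL/(N\rho^2)\lesssim LB$. Apply (4).

- *Screened sketching.* Let $z$ be the average of the two thresholded scores, so that $\|z-\hat U\|_\infty\le\rho$. Soft thresholding is odd and 1-Lipschitz, so $|z_j|\le|\hat U_j|$. By (S.4), $z$ has $O(s+\alpha^2L^2/\rho^2)$ nonzero entries. Hence (S.3) gives $\|z\|_2^2/\rho^2\lesssim s+\alpha^2L^3/(n\rho^4)\lesssim L^3B$. Apply (4).

*Contraction.* Put $z=\beta_t-\eta_tV_t$. By (S.2), (S.3) and the claim,
$$
\|z-\beta^*\|_{(2k)}\le(1-4\kappa)r_t+4\sqrt{2k}\,\eta_t\rho_t=(1-3\kappa)r_t.
$$
Let $F$ be the set kept by $\mathcal T_k$, let $S=\operatorname{supp}(\beta^*)$, and put $l=|S\setminus F|$. If $l>0$, then $|F\setminus S|=k-|S|+l$, and every entry of $z$ on $F\setminus S$ is at least as large in absolute value as every entry on $S\setminus F$. Thus
$$
\|z_{S\setminus F}\|_2^2\le\frac l{k-|S|+l}\|z_{F\setminus S}\|_2^2\le\kappa^2\|z-\beta^*\|_{(2k)}^2 .
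$$
In all cases, therefore, $\|z_F-\beta^*\|_2\le(1+\kappa)(1-3\kappa)r_t\le(1-2\kappa)r_t$. Rounding adds at most $\sqrt k/N\le\kappa r_t$. Hence $\|\beta_{t+1}-\beta^*\|_2\le r_{t+1}$ and $\beta_{t+1}\in\mathcal B$.

There are $O(L)$ rounds. A union bound gives $\|\hat\beta-\beta^*\|_2^2\le C_2^2s\rho_*^2$ with probability at least $1-C/N$. ∎

## C Proof of Theorem 2

### C.1 Auxiliary results

In the *location model*, machine $m$ observes $X_m=\theta_m+e_m\in\mathbb R^{p-1}$. All noise entries are independent with Laplace density $e^{-|t|}/2$. The target is $\bar\theta=M^{-1}\sum_m\theta_m$. We use two classes of configurations $(\theta_1,\ldots,\theta_M)$:

- $\Theta_0$, in which all $\theta_m$ equal one $s$-sparse vector with entries in $[0,1]$;
- $\Theta(a)$, in which $\bar\theta$ is $s$-sparse and $\max_m\|\theta_m\|_2\le a$.

A protocol has *error $r$ on a class* if $\Pr(\|\hat\theta-\bar\theta\|_2^2\le r)\ge0.8$ throughout that class. Put $T=MB\lceil L\rceil\ge\max(s,L)$. The following lemmas are proved in Section E.

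**Lemma C.1.** *Consider location protocols with budget $B$.*

*(a) Error $r$ on $\Theta_0$ implies $r\gtrsim s\{1/M+\min(1,p/T)\}$.*

*(b) For any sufficiently small absolute constant $c_*>0$, put*
$$
\mu^2=c_*\min\Big\{\frac p{TL},\ \frac{a^2}T,\ a\sqrt{\frac M{TL}}\Big\}.\tag{S.5}
$$
*If $\mu\ge1$, then error $r$ on $\Theta(a)$ implies $r\gtrsim s\mu^2$.*

**Lemma C.2.** *Suppose a QR protocol with budget $B$ satisfies (6) for all laws in Condition 1 and all $\alpha$-allocations. Then some location protocol with budget $B$ has error $CnL^3r$ on $\Theta_0$. The same is true for $\Theta(a)$ with $a=\alpha\sqrt n/36$, provided $a^2\ge C_4L$ for a sufficiently large absolute constant $C_4$.*

### C.2 Proof of Theorem 2

Take $a=\alpha\sqrt n/36$ and $c_*\le1/C_4$ in (S.5). If $\mu\ge1$, then $a^2\ge T/c_*\ge C_4L$, so both lemmas apply to both classes. If $\mu<1$, then $\mu^2\le\min(1,p/T)$, and we use only $\Theta_0$. In either case,
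$$
nL^3r\gtrsim s\{1/M+\min(1,p/T)+\mu^2\}.
$$
Since $T\asymp MBL$,
$$
\mu^2\gtrsim L^{-2}\min\Big\{\frac p{MB},\ \frac{\alpha^2n}{MB},\ \alpha\sqrt{\frac nB}\Big\}.
$$
The result follows from $\min(1,t)+\min(t,t')\ge\min(t,1+t')$. ∎

## D Proof of Corollary 1

Applying Theorem 1 with $\lfloor B/(CL^5)\rfloor$ in place of $B$ gives $R(B,\alpha)\preceq\psi\{\alpha^2/(MB)\}$. Together with Theorem 2, this gives $R(B,0)\approx\psi(0)$.

If $p\le MB$, then $\Lambda\le1$ and $\psi(t)\asymp\psi(0)$ for all $t\ge0$. If $p>MB$, then $\psi(t)/\psi(0)\asymp1+\min\{p/(MB),nt\}$. With $\lambda=\alpha^2n/(MB)\ge\Lambda$, the upper bound has $nt=\lambda$, and the lower bound has $nt=\min(\lambda,\sqrt{M\lambda})$. This proves the displayed inequalities.

For $M=2$, use the last assertion of Theorem 1 together with $\alpha/\sqrt{nB}\le1/n+\alpha^2/(2B)$. ∎

## E Proofs of technical lemmas

### E.1 Preliminaries

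Write $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and let $\mathrm I$ denote mutual information in nats. Then $h$ is a metric, $h^2$ is jointly convex, $\mathrm{TV}\le\sqrt2h$, and $\mathrm{KL}\ge2h^2$.

Call a channel from $z=(z_1,\ldots,z_d)$ to $\xi$ *rectangular* if it has a density $\prod_i\gamma_i(\xi,z_i)$, with nonnegative factors, with respect to a fixed measure. Let $\Pi$ denote the board together with the public coins. The channel from the machines' inputs to $\Pi$ is rectangular, since each bit depends on one input.

We also use this fact after averaging out some input entries. Suppose these entries come with side information $A$, are jointly with $A$ independent of the retained entries, and are independent across machines given $A$. Integrating one machine at a time shows that the channel from the retained entries to $(A,\Pi)$ is rectangular.

Parts (a) and (b) of the next lemma are due to Bar-Yossef et al. (2004) and Jayram (2009), respectively. Part (c) is a version of the inequality of Braverman et al. (2016).

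**Lemma E.1.** *Consider a rectangular channel and laws $P_i,P_i'$. Let $\Gamma^F$ be the output law for independent inputs with $z_i\sim P_i'$ when $i\in F$, and $z_i\sim P_i$ otherwise. Put $H(F)=h^2(\Gamma^\emptyset,\Gamma^F)$. Then:*

*(a) $H(F)\le2H([d])$.*

*(b) $H([d])\le4\sum_iH(\{i\})$.*

*(c) If $P_i,P_i'$ are unit-scale Laplace laws whose centers differ by at most $t\le1$, then $H([d])\le32t^2\,\mathrm I(z;\xi)$, where $z\sim\bigotimes_iP_i$.*

*Proof.* (a) Write the densities of $\Gamma^\emptyset,\Gamma^F,\Gamma^{F^c},\Gamma^{[d]}$ as $uv,u'v,uv',u'v'$. Then
$$
2\int\sqrt{uu'vv'}\le\int\sqrt{uu'}\,(v+v')\le\int\sqrt{uu'}\,v+1 .
$$

(b) Let $\chi_F$ be the square root of the density of $\Gamma^F$. For disjoint sets, $\chi_F\chi_{F'}=\chi_\emptyset\chi_{F\cup F'}$. For disjoint $F_1,\ldots,F_l$, expanding $\|\sum_i(\chi_{F_i}-\chi_\emptyset)\|_{L^2}^2\ge0$ gives
$$
\sum_{i\ne i'}H(F_i\cup F_{i'})\le2l\sum_iH(F_i).
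$$
For even $l$, averaging over perfect matchings shows that the sets can be merged in pairs so that the sum of $H$ grows by a factor of at most $l/(l-1)$. Pad $d$ to a power of two with unused inputs and iterate. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$.

(c) The likelihood ratio $\ell_i=dP_i'/dP_i$ satisfies $|\ell_i-1|\le2t$. By Pinsker's inequality,
$$
H(\{i\})\le E\big[\{E(\ell_i-1\mid\xi)\}^2\big]\le8t^2\,\mathrm I(z_i;\xi).
$$
Apply (b), and use $\sum_i\mathrm I(z_i;\xi)\le\mathrm I(z;\xi)$ for independent inputs. ∎

### E.2 Proof of Lemma C.1

*Reduction to testing.* Let $2s\le q\le p-1$ and $\nu>0$. Suppose that for every $S\subset[q]$ of size $s-1$ or $s$ we have a prior with $\bar\theta=\nu\mathbf 1_S$ that lies in the relevant class with probability at least $0.99$. Let $\mathbb P_S$ be the resulting law of $\Pi$. We claim that $r>s\nu^2/40$ if
$$
\frac1{q-s+1}\sum_{j\in[q]\setminus S}h^2(\mathbb P_S,\mathbb P_{S\cup\{j\}})\le0.04\quad\text{whenever }|S|=s-1.\tag{S.6}
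$$
Suppose instead that $r\le s\nu^2/40$, and let $\hat S=\{j\in[q]:\hat\theta_j\ge\nu/2\}$. Under each prior, $\hat S$ differs from the true support in at most $s/10$ places with probability at least $0.79$. Average over uniform pairs $(S,j)$ with $|S|=s-1$ and $j\notin S$. The event $j\in\hat S$ then has probability at least $0.79\times0.9>0.71$ under $\mathbb P_{S\cup\{j\}}$, and at most $0.21+0.1$ under $\mathbb P_S$. But (S.6) bounds the difference by $\sqrt{0.08}<0.3$, a contradiction.

*Part (a).* Take $q=p-1$ and $\theta_m=\nu\mathbf 1_S$ with $\nu\le1$. Lemma E.1(c) bounds the $j$th summand of (S.6) by $32\nu^2\mathrm I(X_{\cdot j};\Pi)$. The columns $X_{\cdot j}$ are independent, so these informations sum to at most $T$. A Laplace shift by $t\ge0$ has Kullback–Leibler divergence $e^{-t}+t-1\le t^2/2$, so each summand is also at most $M\nu^2/4$. Thus (S.6) holds with $\nu^2=c\min\{1,\max(1/M,p/T)\}$.

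*Part (b): the prior.* For a large absolute constant $C_3$, put
$$
g=\min\{\lfloor M/2\rfloor,\lceil\mu^2L\rceil\},\quad K=\lceil5\mu\sqrt{L/g}\rceil,\quad \delta=\mu/K,\quad q=\lceil C_3\mu^2LT\rceil .
$$
Since $\mu\ge1$,
$$
\delta^2\le g/(25L),\qquad gK^2\le100\mu^2L,\qquad q/g\ge C_3T/2.\tag{S.7}
$$
Also $2s\le q\le p-1$ when $c_*$ is small relative to $1/C_3$.

Form $G=\lfloor M/(2g)\rfloor$ disjoint groups of machines, each consisting of $g$ *carriers* and $g$ *absorbers*. A *cell* $c$ is a pair consisting of a group and a coordinate in $[q]$, and $X_c\in\mathbb R^{2g}$ denotes its observations. All means outside the cells are zero.

For $i\in[g]$, let $\mathbf a(i,l,l')$ be the mean vector that gives $l\delta$ to carrier $i$, zero to the other carriers, and $-l'\delta/g$ to every absorber. Cells are generated independently, as follows.

- If the coordinate is in $S$, the cell is a *signal cell*: all carriers have mean $\mu$, and all absorbers have mean zero.
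- Otherwise it is a *decoy cell*: draw $i\in[g]$, $l\in\{0,\ldots,K-1\}$ and $b\in\{0,1\}$ uniformly and independently, and use the means $\mathbf a(i,l+b,l+b)$.

The means in a decoy cell sum to zero. Hence $\bar\theta=\nu\mathbf 1_S$ with $\nu=\mu gG/M\ge\mu/4$.

Every absorber has $\|\theta_m\|_2^2\le q\mu^2/g^2$. By (S.7) and Chernoff's bound, with probability at least $1-Me^{-q/(3g)}\ge0.99$, no carrier is selected in more than $2q/g$ decoy cells. Since $s\le q/g$, on this event
$$
\max_m\|\theta_m\|_2^2\le3q\mu^2/g\le6C_3T\max\{\mu^2,3\mu^4L/M\}\le a^2,
$$
by (S.5) with $c_*$ small. It remains to verify (S.6), so fix $S$ of size $s-1$.

*Side information.* For each decoy cell $c$, toss an independent fair coin. Let $A_c$ consist of the coin and either $(i,l,b)$, on heads, or $(i,l,W)$, on tails. Here $W$ is the vector of the absorbers' observations in the cell. In both cases the entries of $X_c$ are independent given $A_c$.

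Let $A=(A_c)_c$ and $\xi_c=(A_{-c},\Pi)$. The channel $X_c\mapsto\xi_c$ is rectangular. By independence of the cells,
$$
\mathrm I_c:=\mathrm I(X_c;\xi_c\mid A_c)=\mathrm I(X_c;\Pi\mid A),\qquad \sum_c\mathrm I_c\le T.\tag{S.8}
$$

Fix $c$, and let $\Gamma(i,l,l')$ be the law of $\xi_c$ when the cell has means $\mathbf a(i,l,l')$. Conditionally on $(i,l)$, define $\mathrm I'_{il}=\mathrm I(X_c;\xi_c\mid b=0)$ and $\mathrm I''_{il}=\mathrm I(X_c;\xi_c\mid W)$. Then
$$
\sum_{i,l}(\mathrm I'_{il}+\mathrm I''_{il})\le4gK\,\mathrm I_c.\tag{S.9}
$$

*Raising a decoy by one level.* We first move the absorbers. Their shift is $\delta/g\le1$, so Lemma E.1(c) gives
$$
h^2\{\Gamma(i,l,l),\Gamma(i,l,l+1)\}\le32\,\mathrm I'_{il}.\tag{S.10}
$$

We next move the carrier. Given $(i,l)$, let $Q_b$ be the law of $W$ given $b$, and let $\Gamma_{b,w}$ be the law of $\xi_c$ given $b$ and $W=w$. Put $\varphi(w)=h^2(\Gamma_{0,w},\Gamma_{1,w})$, and let $\bar\Gamma_w$ be the law of $\xi_c$ given $W=w$. By data processing, $\mathrm{KL}\ge2h^2$ and the triangle inequality,
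$$
\mathrm I''_{il}\ge\mathrm I(b;\xi_c\mid W)=\frac12\sum_b\int\mathrm{KL}(\Gamma_{b,w}\|\bar\Gamma_w)\,dQ_b\ge\frac12\int\varphi\,\min(dQ_0,dQ_1).
$$
Under $Q_1$, $\log(dQ_1/dQ_0)$ is a sum of $g$ independent terms bounded by $\delta/g$ in absolute value. Its mean is at most $\delta^2/(2g)\le1/2$. By Hoeffding's inequality and (S.7), it exceeds one with probability at most $\exp\{-g/(8\delta^2)\}\le(pN)^{-3}$. Joint convexity now gives
$$
h^2\{\Gamma(i,l,l+1),\Gamma(i,l+1,l+1)\}\le\int\varphi\,dQ_1\le2e\,\mathrm I''_{il}+(pN)^{-3}.\tag{S.11}
$$

*From decoys to a signal.* We chain these bounds, as in the $\ell_\infty$ argument of Bar-Yossef et al. (2004). Let $\Gamma_0=\Gamma(i,0,0)$, which does not depend on $i$. Put $H_i=\max_{0\le l\le K}h^2\{\Gamma_0,\Gamma(i,l,l)\}$. The triangle and Cauchy–Schwarz inequalities, with (S.9)–(S.11), give
$$
\sum_iH_i\lesssim gK^2\{\mathrm I_c+(pN)^{-3}\}.
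$$

Let $\Gamma_{\rm sig}$ and $\Gamma_{\rm dec}$ be the laws of $\xi_c$ when $c$ is a signal cell and a decoy cell, respectively. Lemma E.1(a) gives $h^2\{\Gamma_0,\Gamma(i,K,0)\}\le2H_i$. Lemma E.1(b), applied across the carriers, then gives $h^2(\Gamma_0,\Gamma_{\rm sig})\le8\sum_iH_i$. By convexity, $h^2(\Gamma_0,\Gamma_{\rm dec})\le\max_iH_i$. Using (S.7),
$$
h^2(\Gamma_{\rm dec},\Gamma_{\rm sig})\lesssim\mu^2L\{\mathrm I_c+(pN)^{-3}\}.\tag{S.12}
$$

Finally, fix $j\in[q]\setminus S$. Consider the channel whose $G$ inputs are the cells of coordinate $j$, and whose output is $\Pi$ together with the side information of the other coordinates. It is rectangular. Switching one cell $c$ from decoy to signal changes its output law by at most (S.12), because the output is a function of $\xi_c$. By Lemma E.1(b) and (S.8), the left side of (S.6) is at most
$$
C\mu^2L\{T/q+M(pN)^{-3}\}\le C/C_3+Cc_*,
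$$
where $C$ is absolute. This is at most $0.04$ for large $C_3$ and small $c_*$. ∎

### E.3 Proof of Lemma C.2

Set $\epsilon=1/8$ for $\Theta_0$ and $\epsilon=\alpha/12$ for $\Theta(a)$. In both cases $\|\theta_m\|_2\le\epsilon\sqrt n/3$. Hence $\vartheta_m=\theta_m/(2\sqrt{nL})$ satisfies $\|\vartheta_m\|_2\le\epsilon/(6\sqrt L)$.

*Generating covariates.* We first convert Laplace noise to Gaussian noise with a signed kernel, as in Lou et al. (2024). Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, with $\sigma^2=4L$. Fourier transformation shows that the Laplace density convolved with
$$
\phi_\sigma(t)-\phi_\sigma''(t)=(1+\sigma^{-2}-t^2\sigma^{-4})\phi_\sigma(t)
$$
equals $\phi_\sigma$. This kernel integrates to one, and its negative part has mass $O(e^{-\sigma^2/2})=O\{(pN)^{-2}\}$. Each machine adds independent noise from the normalized positive part to each entry of $X_m$. Up to a total variation error $O(1/N)$ over all machines, this yields independent $Y_m\sim N(\theta_m,\sigma^2I)$.

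For any $w\in[-1,1]^n$, machine $m$ can then form
$$
\frac{wY_m^\top}{\sigma\sqrt n}+\Big(I_n-\frac{ww^\top}n\Big)^{1/2}Z,\tag{S.13}
$$
where $Z$ is an $n\times(p-1)$ standard Gaussian matrix. A covariance calculation shows that the rows are independent, with laws $N(w_i\vartheta_m,I)$.

*A mixing variable.* Let $J=\lceil3L\rceil$. Bernstein's polynomial inequality states that $|f'(0)|\le J\max_{[-1,1]}|f|$ for every polynomial $f$ of degree at most $J$. We use it in the standard duality argument for moment matching. By the Hahn–Banach and Riesz theorems, the functional $f\mapsto f'(0)/J$ on these polynomials is represented by a signed measure on $[-1,1]$ of total mass at most one in absolute value.

Reflect the negative part about zero, add it to the positive part, and put any remaining mass at zero. Integrals of odd functions are unchanged. We obtain a random variable $\omega\in[-1,1]$ with
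$$
E\omega=1/J,\qquad E\omega^l=0\quad\text{for odd }l\text{ with }3\le l\le J.
$$

Let $\phi$ be the standard Gaussian density on $\mathbb R^{p-1}$. The mixture $N(\omega\vartheta,I)$ has density $\phi(z)\ell(\vartheta,z)$, where
$$
\ell(\vartheta,z)=E\exp\{\omega\vartheta^\top z-\omega^2\|\vartheta\|_2^2/2\}.
$$
On $\mathcal G=\{z:\max_m|\vartheta_m^\top z|\le\epsilon\}$, we have $|\ell(\pm\vartheta_m,z)-1|\le2\epsilon$. There the exponential, viewed as an entire function of $\omega$, has modulus at most two on $|\omega|=2$. Its $l$th Taylor coefficient is therefore at most $2^{1-l}$ in absolute value, and
$$
|\ell(\vartheta_m,z)-\ell(-\vartheta_m,z)-2\vartheta_m^\top z/J|\le4\cdot2^{-J}\le4(pN)^{-2}\quad(z\in\mathcal G).\tag{S.14}
$$
Under any $N(t\vartheta_m,I)$ with $|t|\le1$, the complement of $\mathcal G$ has probability at most $2Me^{-9L/2}$.

*The pooled law.* Fix smooth, compactly supported densities $f_{-1},f_0,f_1$ as follows. The density $f_{\pm1}$ is supported on $\pm[1,2]$. The density $f_0$ has $\tau$-quantile zero and equals $\tau(1-\tau)$ on $[-1,1]$. This is possible because $\tau(1-\tau)<\min(\tau,1-\tau)$.

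Define a *working law* $\tilde P$ for $(m,\zeta,z,y)$. Draw a uniform label $m\in[M]$, a copy of $\omega$, and a type $\zeta\in\{-1,0,1\}$ independently, with
$$
(\pi_{-1},\pi_0,\pi_1)=\big(\tau/2,\ 1/2,\ (1-\tau)/2\big)
$$
as the probabilities of the types. Then draw $z\sim N(\zeta\omega\vartheta_m,I)$ and $y\sim f_\zeta$ independently.

We modify this law slightly so that it satisfies the QR model exactly. Let $\ell_{m,\zeta}(z)$ equal $\ell(\zeta\vartheta_m,z)$ on $\mathcal G$ and one elsewhere. Put
$$
\bar\ell_\zeta=\frac1M\sum_m\ell_{m,\zeta},\qquad \Delta=\bar\ell_1-\bar\ell_{-1},\qquad x=\binom1z,\qquad \beta^*=\binom0{\bar\theta/(J\sqrt{nL})}.
$$
Let $P$ have density proportional to
$$
M^{-1}\pi_\zeta\,\phi(z)\,\ell_{m,\zeta}(z)\,f_\zeta\{y-x^\top\beta^*+\Delta(z)\}.
$$
By (S.14), $|\Delta-x^\top\beta^*|\le4(pN)^{-2}$ on $\mathcal G$. The smoothness of $f_\zeta$ and the bound on the complement of $\mathcal G$ give $\mathrm{TV}(P,\tilde P)\lesssim(pN)^{-2}$.

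Let $F_\zeta$ be the distribution function of $f_\zeta$. Since $|\Delta|\le4\epsilon\le1/2$ and $\bar\ell_0=1$,
$$
\sum_\zeta\pi_\zeta\bar\ell_\zeta\{F_\zeta(\Delta)-\tau\}=\frac{\tau(1-\tau)}2(\bar\ell_{-1}+\Delta-\bar\ell_1)=0 .
$$
Thus $x^\top\beta^*$ is exactly the conditional $\tau$-quantile under $P$.

The conditional error density is a shifted mixture of the three fixed densities. Its value at zero is $\tau(1-\tau)/(2\sum_\zeta\pi_\zeta\bar\ell_\zeta)\ge2\tau(1-\tau)/5$. The density of $z$ is proportional to $\phi\sum_\zeta\pi_\zeta\bar\ell_\zeta$ and lies between $\phi/2$ and $2\phi$. Hence Condition 1 holds with constants depending only on $\tau$, and $E\{f_{\varepsilon|x}(0)xx^\top\}$ is a multiple of the identity.

*The class $\Theta_0$.* Each machine draws $n$ independent pairs $(\zeta_i,\omega_i)$, draws $y_i\sim f_{\zeta_i}$, and uses (S.13) with $w_i=\zeta_i\omega_i$. The result is within total variation $O(1/N)$ of a random split of a sample from $P$.

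*The class $\Theta(a)$.* We construct an $\alpha$-allocation. Under $P$,
$$
\Pr(m\mid\zeta,z,y)=\frac{\ell_{m,\zeta}(z)}{M\bar\ell_\zeta(z)}\in\Big[\frac{1-6\epsilon}M,\frac{1+6\epsilon}M\Big].
$$
Draw $N$ independent copies $(m_i,\zeta_i,z_i,y_i)$ from $P$. By conditional maximal coupling, attach uniform labels $m_i^0$, independent of $(\zeta_i,z_i,y_i)$, such that $\Pr(m_i=m\ne m_i^0)\le6\epsilon/M$ for each $m$.

Let $n_m$ and $n_m^0$ count the observations with $m_i=m$ and $m_i^0=m$, respectively. By Bernstein's inequality, with probability $1-O(1/N)$, the following hold for all $m$, with an absolute constant $C$:
$$
|n_m-n|+|n_m^0-n|\le C\sqrt{nL},\qquad \#\{i:m_i=m,\ \zeta_i=0\}\ge n/4,
$$
$$
\#\{i:m_i=m\ne m_i^0\}\le6\epsilon n+C\sqrt{nL}.
$$

Balance the partition given by the labels $m_i^0$, moving surplus observations from overfull to underfull machines by a rule that uses only these labels. The resulting partition is independent of the sample. After renumbering, it is therefore the random split $\{I_m^0\}$ of an independent sample from $P$.

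Balance the partition given by the labels $m_i$ in the same way, but move only observations of type zero and use only the pairs $(m_i,\zeta_i)$. This is possible on the event above. Call the result $\{I_m\}$. Then
$$
|I_m\setminus I_m^0|\le|n_m-n|+|n_m^0-n|+\#\{i:m_i=m\ne m_i^0\}\le\frac{\alpha n}2+2C\sqrt{nL}\le\alpha n,
$$
because $a^2\ge C_4L$. Off the event, set $I_m=I_m^0$. The conditional law of $\{I_m\}$ given the renumbered sample is an $\alpha$-allocation.

The machines simulate this allocation as follows. They use public coins to draw all $(m_i,\zeta_i,\omega_i)$ from the working law and perform the second balancing, returning zero if it is impossible. Every observation on machine $m$ then has label $m$ or type zero. Machine $m$ can therefore generate its covariates by (S.13) with $w_i=\zeta_i\omega_i$, draw $y_i\sim f_{\zeta_i}$, and shuffle its data. The joint law of the local data sets is within total variation $O(1/N)$ of their law under the allocation.

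*Conclusion.* For either class, the total variation error is at most $0.1$ when $C_0$ is large. Run the QR protocol on the simulated data, and let $\hat\theta$ be $J\sqrt{nL}$ times the vector of estimated slopes. With probability at least $0.8$,
$$
\|\hat\theta-\bar\theta\|_2^2\le J^2nL\,r\lesssim nL^3r.\qquad∎
$$
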